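# Exchangeable Covariates Can Replace Smoothness Bounds in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sharp regression discontinuity designs with unknown smoothness and $d$ balanced covariates. Suppose the regression functions of the covariates and of the outcome, net of the treatment effect, are exchangeable draws from an unrestricted distribution, and that coverage is averaged over these draws. If $d+1>1/\alpha$ and the error variances have a known bound, we construct a confidence set with finite-sample coverage $1-\alpha$ under no smoothness assumption. Its expected length attains the known-smoothness minimax rate over Hölder classes up to a chosen order, with no logarithmic penalty. If $d+1<1/\alpha$, no procedure does this. The set is a union of intervals. No fixed number of covariates lets a single interval do the same in general, but one covariate suffices when the regression functions are Gaussian. With independent Gaussian errors, letting $d\to\infty$ at any speed matches, to first order and in probability, the length of the best linear interval built from the true smoothness bound. For i.i.d. regression functions of smoothness $\beta>1/2$, matching the best affine interval built from their true distribution has its threshold at $n^{1/(2\beta)}$ covariates.

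## 1 Introduction

In a sharp regression discontinuity (RD) design, units are treated when a score crosses a known cutoff, and the effect of interest is the jump in the outcome's regression function. Continuity identifies this jump. It does not permit inference, because a test that controls size over all continuous regression functions has trivial power (Kamat, 2018; Bertanha and Moreira, 2020).

Confidence intervals therefore need some control of the smoothing bias. Robust bias correction relies on an additional derivative (Calonico, Cattaneo and Titiunik, 2014). Bias-aware intervals rely on a numerical smoothness bound (Armstrong and Kolesár, 2018; Imbens and Wager, 2019). The outcome data cannot supply that bound: an interval that is valid over a large smoothness class remains long even when the regression function is flat (Low, 1997; Armstrong and Kolesár, 2018).

Calonico, Cattaneo, Farrell and Titiunik (2019), henceforth CCFT, build covariate adjustment on the fact that the RD effect on a balanced covariate is zero. They use this fact to reduce variance, as do Noack, Olma and Rothe (2026) and Ma, Sasaki and Yu (2026). The same fact has another consequence. For a balanced covariate, the RD estimate *is* the estimation error, bias included, and it is observed at every bandwidth. We ask whether these placebo estimates can replace a smoothness assumption, and how many covariates that takes.

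Some link between the outcome and the covariates is needed. Our leading link is that their regression functions are exchangeable, with an otherwise unrestricted distribution. We obtain four results.

1. If $d+1>1/\alpha$ and the error variances have a known bound, an explicit confidence set is valid in finite samples with no smoothness assumption. It adapts to every Hölder class up to a chosen order at the exact minimax rate, without the logarithm that adaptive point estimation pays (Lepski, 1990; Brown and Low, 1996).
2. This threshold is sharp. With independent Gaussian errors, adaptation is possible if and only if $d+1\ge1/\alpha$. At the 95% level, nineteen covariates suffice and eighteen do not, even for i.i.d. regression functions.
3. The set is a union of intervals, and for fixed $d$ this cannot be avoided. If the regression functions have a common Gaussian law, however, a single covariate gives an adaptive interval.
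4. With independent Gaussian errors, the first-order cost of not knowing the smoothness bound vanishes as $d\to\infty$, however slowly. For i.i.d. regression functions of smoothness $\beta>1/2$, the best affine interval for their distribution can be matched when $d\gg n^{1/(2\beta)}$ and cannot when $d\ll n^{1/(2\beta)}$.

Exchangeability is a substantive assumption, and the data cannot verify it for the outcome. It is most natural when the covariates are pre-intervention measurements of the same kind as the outcome. Under it, coverage is averaged over the regression functions, as for empirical Bayes intervals (Armstrong, Kolesár and Plagborg-Møller, 2022). Our first theorem needs only a weaker condition, which also has a version for fixed regression functions. The impossibility results above are not contradicted, since they allow no link.

Two literatures are close to this paper. The first obtains data-driven bias control from other restrictions. These include self-similarity (Giné and Nickl, 2010), monotonicity (Kwon and Kwon, 2020), partial linearity (Ghosh, Imbens and Wager, 2025), and placebo cutoffs (Ganong and Jäger, 2018; Kettlewell and Siminski, 2022). Cattaneo, Frandsen and Titiunik (2015) use covariate balance to choose a window, and then assume random assignment within it.

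The second calibrates inference on quantities whose true value is known. Examples are placebo units (Abadie, Diamond and Hainmueller, 2010), negative controls (Schuemie et al., 2014; Jeong and Rothenhäusler, 2022), and pre-trends (Rambachan and Roth, 2023). Our rank argument, nested sets and sample splitting come from conformal prediction (Vovk, Gammerman and Shafer, 2005; Gupta, Kuchibhotla and Ramdas, 2022; Yang and Kuchibhotla, 2025). That placebo ranks give valid inference under exchangeability is therefore not new. Our contribution is the theory of length: exact-rate and exact-constant adaptation, and the lower bounds on the number of covariates.

Section 2 gives the framework. Section 3 shows that the roughness of balanced covariates can be estimated. Section 4 contains the inference results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Sharp RD Designs Using Placebo Covariates

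We condition on scores $X_1,\dots,X_n\in[-1,1]\setminus\{0\}$ and place the cutoff at zero. Let $\mathbf T$ be the vector with entries $T_i=\mathbb 1(X_i\ge0)$. We identify a function of the score with the vector of its values at the observed scores. The outcome and the covariates satisfy

$$\mathbf Y=\tau\mathbf T+g_0+\varepsilon_0,\qquad \mathbf Z_j=g_j+\varepsilon_j,\quad j=1,\dots,d.$$

Here $\tau$ is the treatment effect at the cutoff and $g_0$ is the outcome's regression function with that effect removed. Covariate $j$ is balanced in the sense of CCFT when $g_j$ is continuous at zero.

We call $g=(g_0,\dots,g_d)$ the *curves* and allow them to be random. We call $\mathbf U_j=g_j+\varepsilon_j$, $j=0,\dots,d$, the *columns*. The length $|C|$ of a confidence set $C$ is its Lebesgue measure. Throughout, $d\ge1$ and $0<\alpha<1/2$.

Fix a polynomial order $p\ge1$ and a kernel supported on $[-1,1]$. Let $\underline h=(\log n)^2/n$ and $h_k=\max\{4^{-k},\underline h\}$ for $k=0,1,2,\dots$. The local polynomial RD estimator with bandwidth $h_k$ is $\hat\tau_k=w_k'\mathbf Y$. Its weights satisfy $w_k'\mathbf T=1$. They annihilate every function that is continuous at zero and is a polynomial of degree at most $p$ on each side. The placebo estimates are $w_k'\mathbf Z_j$. Define

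$$s_k=2^k\max_{l\ge0}2^{-l}\|w_l\|,$$

so that $\|w_k\|\le s_k$ and $s_{k+1}=2s_k$.

### 2.1 Notation and Regularity Conditions

**Assumption D.**

(a) For each $j$, $\mathbb E[\varepsilon_j\mid g]=0$ and $\mathbb V[\varepsilon_j\mid g]\preceq I_n$.

(b) For a constant $C_0$, every subinterval of $[-1,1]$ of length $\ell\ge\underline h$ contains between $n\ell/C_0$ and $C_0n\ell$ scores. Also $\|w_k\|_1\le C_0$ and $\|w_k\|\le C_0/\sqrt{nh_k}$ for all $k$.

Assumption D is maintained throughout. Part (a) scales each variable by a known bound on its error standard deviation. It allows discrete variables, heteroskedasticity and any dependence across variables. With the uniform or triangular kernel, part (b) holds with probability tending to one for i.i.d. scores whose density is bounded above and away from zero.

Some results use the *Gaussian model*, in which the $\varepsilon_j$ are $\mathcal N(0,I_n)$ and independent of each other and of $g$.

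For $0<\beta\le p+1$, let $q=\lceil\beta\rceil-1$. The class $\mathcal F(\beta,L)$ contains the functions that are continuous at zero and whose $q$th derivative is $(\beta-q)$-Hölder with constant $L$ on each side. The optimal bandwidth and minimax rate for known $(\beta,L)$ are

$$h^*=(nL^2)^{-1/(2\beta+1)},\qquad r_n(\beta,L)=L(h^*)^\beta=(nh^*)^{-1/2}=L^{\frac1{2\beta+1}}n^{-\frac{\beta}{2\beta+1}}.$$

## 3 Estimation of Roughness Using Covariates

For $v_1,\dots,v_m\in\mathbb R^n$, define the *roughness index*

$$\rho(v_1,\dots,v_m)=\min_{k\ge0}\Big\{s_k+\frac1{ms_k}\sum_{j=1}^m(w_k'v_j)^2\Big\}.$$

Applied to curves, the expression in braces is a bound on the mean squared error divided by a bound on the standard error. Write

$$\rho_Y=\rho(g_0),\qquad \rho_Z=\rho(g_1,\dots,g_d),\qquad \hat\rho_Z=\rho(\mathbf Z_1,\dots,\mathbf Z_d).$$

The statistic $\hat\rho_Z$ uses only the placebo estimates.

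**Lemma 1 (Roughness of Covariates).**

(a) For any curves and any $u>0$,

$$\mathbb E[\hat\rho_Z\mid g]\le2\rho_Z,\qquad \mathbb P[\hat\rho_Z\le u\rho_Z\mid g]\le8u.$$

Likewise $\mathbb E[\rho(\mathbf U_0)\mid g]\le2\rho_Y$.

(b) For any curves,

$$\rho_Z\le3\min_k\Big\{s_k+\max_{l\ge k,\ j\ge1}|w_l'g_j|\Big\}.$$

Hence $\rho_Z\le9C_0\,r_n(\beta,L)$ if $g_1,\dots,g_d\in\mathcal F(\beta,L)$ and $h^*\in[\underline h,1]$. If $g_1,\dots,g_d$ are fixed functions that are merely continuous at zero, then $\rho_Z\to0$.

Part (a) gives confidence bounds for $\rho_Z$ in both directions. Their constants do not depend on the number of bandwidths searched. This is possible because the covariates' treatment effect is known. The corresponding quantity for the outcome, $\rho(\mathbf U_0)$, depends on $\tau$.

The following condition links the outcome to the covariates.

**Assumption B$(\kappa,\pi)$.** $\mathbb P[\rho_Y>\kappa\rho_Z]\le\pi$.

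This condition restricts only *relative* roughness, so all the curves may be arbitrarily rough. It is unaffected by polynomial trends that the weights annihilate, including such trends in the treatment effect. It holds in the following cases.

*Exchangeable curves.* A minimum of averages is at least the average of the minima. So for $1\le r\le d$,

$$\rho(v_1,\dots,v_d)\ \ge\ \frac rd\times\big(r\text{th largest of }\rho(v_1),\dots,\rho(v_d)\big).\tag{1}$$

By (1) and the rank inequality (2) in the Appendix, exchangeability of $g_0,\dots,g_d$ implies B$(d/r,\ r/(d+1))$.

*Fixed curves.* Suppose $(w_k'g_0)^2\le\kappa d^{-1}\sum_{j\ge1}(w_k'g_j)^2$ for all $k$, with $\kappa\ge1$. Then B$(\kappa,0)$ holds, and the coverage obtained below is ordinary frequentist coverage.

*Exchangeable shapes in arbitrary units.* Suppose $g_j=a_j\bar g_j$, with exchangeable $\bar g_j$ and unknown nonzero $a_j$. Take a vector $v$ with $v'\mathbf T=0$, such as the weights of a global curvature estimate, and suppose each $\ell_j=v'g_j$ is nonzero. The curves $g_j/\ell_j$ are then exchangeable. Since $\rho(af)\le\max\{1,a^2\}\rho(f)$, Assumption B holds with $\pi=1/(d+1)$ and

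$$\kappa=d\max\{1,\ell_0^2\}\max\{1,\ell_1^{-2},\dots,\ell_d^{-2}\}.$$

Each $\ell_j$ has an unbiased estimator with variance at most $\|v\|^2$. The coverage result below allows $\kappa$ to depend on the data. One may therefore use an upper confidence bound for $\kappa$ and add its error probability to $\pi$.

## 4 Inference in Sharp RD Designs Using Placebo Covariates

### 4.1 Valid and Adaptive Inference

For $R>0$, define

$$C(R)=\{t:\rho(\mathbf Y-t\mathbf T)\le R\}=\bigcup_{k:\,s_k\le R}\Big[\hat\tau_k\pm\sqrt{s_k(R-s_k)}\Big].$$

A value $t$ is retained if removing a jump of size $t$ leaves an outcome whose roughness index is at most $R$. The covariates determine $R$.

**Theorem 1 (Coverage and Adaptation).**

(a) Let Assumption B$(\kappa,\pi)$ hold with $\pi<\alpha$, and set $R=64\kappa\hat\rho_Z/(\alpha-\pi)^2$. Then $\mathbb P[\tau\in C(R)]\ge1-\alpha$. In particular, this applies to exchangeable curves whenever $\alpha(d+1)>1$.

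(b) Let the columns be exchangeable and $r=\lfloor\alpha(d+1)\rfloor\ge1$. Let $R$ be the $r$th largest of $\rho(\mathbf Z_1),\dots,\rho(\mathbf Z_d)$. Then $\mathbb P[\tau\in C(R)]\ge1-\alpha$, even without Assumption D(a).

(c) For every value of the curves, both sets satisfy $\mathbb E[\,|C(R)|\mid g]\le K\rho_Z$. Here $K=896\kappa/(\alpha-\pi)^2$ in case (a) with nonrandom $\kappa$, and $K=28/\alpha$ in case (b). Consequently

$$\mathbb E[\,|C(R)|\mid g]\le9C_0K\,r_n(\beta,L)$$

for every $\beta\le p+1$ and $L$ such that $h^*\in[\underline h,1]$ and $g_1,\dots,g_d\in\mathcal F(\beta,L)$.

Neither set uses $\beta$, $L$ or a pilot bandwidth. For fixed $d$, Lemma 1(b) shows that their expected length given the curves tends to zero under continuity alone. Coverage does not even require continuity. If sorting makes the covariates jump and the link still holds, the sets remain valid.

There is no logarithmic penalty because the procedure never selects a bandwidth. It keeps an interval for every bandwidth whose standard error bound is below $R$, and the lengths of these intervals are dominated by a geometric series.

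The constant in part (a) is very large, since it rests only on second moments. That part shows what is possible with arbitrary errors. Part (b) has no inflation factor and is the version intended for use.

The coverage proofs use only $w_k'\mathbf T=1$ and $\|w_k\|\le s_k$. They therefore apply to CCFT's covariate-adjusted estimator with a separate set of controls, provided the assumptions hold conditionally on those controls.

### 4.2 The Number of Covariates Required

For a possibly randomized confidence set $C$ in the Gaussian model, let $\mathsf{Len}(C,L)$ be the supremum of $\mathbb E|C|$ over $\tau$ and over fixed curves in $\mathcal F(\beta,L)$. Define

$$\mathsf{Ratio}_n(C)=\sup_{n^{-1/2}\le L\le1}\frac{\mathsf{Len}(C,L)}{r_n(\beta,L)}.$$

We call $C$ *valid* for a family of laws of the curves if its coverage is at least $1-\alpha$ for each of these laws and each $\tau$.

**Theorem 2 (Lower Bounds).** Consider the Gaussian model, fix $\beta$, and let $n$ be large.

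(a) Let $L\in[n^{-1/2},1]$. If $C$ is valid for i.i.d. curves from every law on $\mathcal F(\beta,L)$, then $\mathsf{Len}(C,L)\ge c\,r_n(\beta,L)$. The constant $c>0$ does not depend on $n$, $d$ or $L$.

(b) Let $\alpha(d+1)<1$. If $C$ is valid for i.i.d. curves from every law on $\mathcal F(\beta,1)$, then $\mathsf{Ratio}_n(C)\ge cn^c$ for some $c>0$ not depending on $n$.

(c) Fix any $d$. If $C_n$ is always an interval and is valid for all exchangeable continuous curves, then $\mathsf{Ratio}_n(C_n)\to\infty$.

Part (a) shows that the rate in Theorem 1 cannot be improved. Part (b) and Theorem 1 give the exact threshold: *in the Gaussian model with exchangeable curves, a valid confidence set with bounded $\mathsf{Ratio}_n$ exists if and only if $d+1\ge1/\alpha$.* Below the threshold, the loss is polynomial in $n$. Part (c) explains why Theorem 1 uses a union of intervals.

The laws behind parts (b) and (c) allow a covariate's bias to be far smaller than its typical size with substantial probability. Gaussian laws do not, and both obstructions then disappear.

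**Theorem 3 (One Covariate).** Let $d=1$, and let $\hat k$ attain the minimum in $\hat\rho_Z$. Suppose $g_0$ and $g_1$ have the same Gaussian law. Its mean and covariance, and the dependence between $g_0$ and $g_1$, are unrestricted. There is a constant $c_\alpha$, depending only on $\alpha$, such that

$$\mathbb P\big[\,|\hat\tau_{\hat k}-\tau|\le c_\alpha\hat\rho_Z\big]\ge1-\alpha.$$

Given the curves, this interval has expected length at most $4c_\alpha\rho_Z$.

The errors need not be Gaussian here, and the constant from our proof is conservative. A single lagged outcome is the natural application.

Theorem 3 also accommodates CCFT's adjustment. Suppose the errors of $(Y_i,Z_i)$ are independent across units with a known covariance matrix $\Sigma$. Suppose the curves are centered and jointly Gaussian with covariance $\Sigma\otimes\mathcal K$, for an arbitrary unknown $\mathcal K$. Let $\gamma$ be the projection coefficient implied by $\Sigma$. After standardization, $Y-\gamma Z$ and $Z$ have curves with the same law. The theorem then gives an interval centered at the covariate-adjusted estimator with coefficient $\gamma$. Its length is that of the unadjusted interval multiplied by $\sqrt{1-\varrho^2}$, where $\varrho$ is the correlation implied by $\Sigma$.

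### 4.3 Asymptotic Efficiency

We now compare constants. In the Gaussian model, let $\chi_\alpha(\beta,L)$ be the smallest $\chi$ for which some interval $[w'\mathbf Y\pm\chi]$ has coverage $1-\alpha$ for all $\tau$ and all $g_0\in\mathcal F(\beta,L)$. This is the optimal bias-aware interval of Donoho (1994) and Armstrong and Kolesár (2018). It requires knowledge of $(\beta,L)$.

**Theorem 4 (No First-Order Cost of Unknown Smoothness).** Fix a finite set $\mathcal B\subset(0,p+1]$. There is a confidence set $C^\dagger$ with coverage at least $1-\alpha$ whenever the columns are exchangeable, and with the following property in the Gaussian model. For every $\delta>0$,

$$\sup\ \mathbb P\big[\,|C^\dagger|>(1+\delta)\,2\chi_\alpha(\beta,L)\ \big|\ g\big]\to0\qquad\text{as }d\to\infty.$$

The supremum is over $n$, $\beta\in\mathcal B$, $L\in[n^{-1/2},n]$, and curves in $\mathcal F(\beta,L)$.

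The convergence is uniform in $n$, although the range of smoothness bounds grows with $n$.

A more demanding benchmark knows the distribution of the curves. For i.i.d. curves with law $\Pi$, define

$$\chi^*_\alpha(\Pi)=\inf\big\{\chi:\ \mathbb P[\,|w'\mathbf U_0-b|\le\chi]\ge1-\alpha\text{ for some }b\text{ and some }w\text{ with }w'\mathbf T=1\big\}.$$

This benchmark chooses among all weights, not only local polynomial ones. It is at most $\chi_\alpha(\beta,L)$ when $\Pi$ is supported on $\mathcal F(\beta,L)$, and it can be as small as order $n^{-1/2}$. For Gaussian $\Pi$ it is the half-length of the generalized least squares interval. Let $\mathcal P_\beta$ be the set of laws under which the smallest $L$ with $g_j\in\mathcal F(\beta,L)$ has mean at most one.

**Theorem 5 (Learning the Optimal Weights).** Consider the Gaussian model with i.i.d. curves, and let $1/2<\beta\le p+1$.

(a) If $d/n^{1/(2\beta)}\to\infty$, there are an interval and a sequence $\alpha_n\to\alpha$ with the following properties. Coverage is at least $1-\alpha$ whenever the columns are exchangeable. The half-length is at most $\chi^*_{\alpha_n}(\Pi)$ with probability tending to one, uniformly over $\Pi\in\mathcal P_\beta$.

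(b) If $d/n^{1/(2\beta)}\to0$, there is a sequence $K_n\to\infty$ such that every set $C_n$ valid for $\mathcal P_\beta$ satisfies

$$\sup_{\Pi\in\mathcal P_\beta,\ \tau}\mathbb P\big[\,|C_n|>K_n\,\chi^*_{\alpha/2}(\Pi)\big]\ge1-\alpha-o(1).$$

For curves with two bounded derivatives, the threshold is $n^{1/4}$ covariates.

## 5 Conclusion

Covariate balance makes smoothing bias observable for the covariates. When their regression functions are exchangeable with that of the outcome, this information can replace a smoothness bound. About $1/\alpha$ covariates are necessary and sufficient for valid inference at the optimal rate. In the Gaussian model, any diverging number removes the first-order cost of not knowing the bound. With i.i.d. curves, the threshold for learning the optimal weights is $n^{1/(2\beta)}$. These guarantees depend on the link between outcome and covariates, which must be argued in each application. We have not studied the numerical performance of the procedures.

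## Appendix: Proofs

We repeatedly use the rank inequality. If $S_0,\dots,S_m$ are exchangeable and $S_{(r)}$ is the $r$th largest of $S_1,\dots,S_m$, then

$$\mathbb P[S_0>S_{(r)}]\le r/(m+1).\tag{2}$$

It holds because at most $r$ of $m+1$ numbers can strictly exceed the $r$th largest of the others.

### A.1 Proof of Lemma 1

(a) Condition on $g$, and use the norm $|x|^2=d^{-1}\sum_jx_j^2$ on $\mathbb R^d$. Let $b_k=(w_k'g_j)_{j\ge1}$ and $\nu_k=(w_k'\varepsilon_j)_{j\ge1}$. Then $\mathbb E\nu_k=0$ and $\mathbb E|\nu_k|^2\le s_k^2$. At an index $k$ attaining $\rho_Z$,

$$\mathbb E\hat\rho_Z\le s_k+(|b_k|^2+s_k^2)/s_k\le2\rho_Z.$$

The same argument applies to $\rho(\mathbf U_0)$.

For the lower tail we may assume $u\le1/8$. Suppose $\hat\rho_Z\le u\rho_Z$, with the minimum attained at $k$. Then $s_k\le u\rho_Z$ and $|b_k+\nu_k|^2\le u\rho_Zs_k$. The definition of $\rho_Z$ gives $|b_k|^2\ge s_k(\rho_Z-s_k)\ge(1-u)\rho_Zs_k$. Hence

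$$|\nu_k|^2\ge(\sqrt{1-u}-\sqrt u)^2\rho_Zs_k\ge\rho_Zs_k/3.$$

For a given $k$, this has probability at most $3s_k/\rho_Z$. The $s_k$ double, so the sum of these bounds over $\{k:s_k\le u\rho_Z\}$ is at most $6u$.

(b) Fix $k$, and let $x$ be the expression in braces. The smallest $l\ge k$ with $s_l\ge x$ has $s_l\le2x$. Therefore $\rho_Z\le s_l+x^2/s_l\le3x$.

For $g_j\in\mathcal F(\beta,L)$, Taylor's theorem gives $|w_l'g_j|\le C_0Lh_l^\beta$. Assumption D(b) gives $s_k\le C_02^k/\sqrt n$. Take the smallest $k$ with $4^{-k}\le h^*$. Then $s_k\le2C_0r_n$, and $h_l\le h^*$ for all $l\ge k$. Thus $x\le3C_0r_n$.

Under continuity alone, use $|w_l'g_j|\le C_0\sup_{|x|\le h_l}|g_j(x)-g_j(0)|$ and take $4^{-k}\asymp n^{-1/2}$. ∎

### A.2 Proof of Theorem 1

By definition, $\tau\in C(R)$ if and only if $\rho(\mathbf U_0)\le R$.

(a) Let $A=64/(\alpha-\pi)^2$. If $\rho_Y\le\kappa\rho_Z$ and coverage fails, then $\rho(\mathbf U_0)/\rho_Y>A\hat\rho_Z/\rho_Z$. This last event does not involve $\kappa$. By Lemma 1(a) and Markov's inequality, its probability is at most

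$$\mathbb P[\hat\rho_Z\le u\rho_Z]+\mathbb P[\rho(\mathbf U_0)>Au\rho_Y]\le8u+\frac2{Au}.$$

At $u=1/(2\sqrt A)$ this bound equals $\alpha-\pi$.

(b) Apply (2) to $S_j=\rho(\mathbf U_j)$.

(c) For every $R$,

$$|C(R)|\le2\sum_{k:\,s_k\le R}\sqrt{Rs_k}\le2R\sum_{i\ge0}2^{-i/2}\le7R.$$

In case (b), inequality (1) gives $R\le(d/r)\hat\rho_Z\le(2/\alpha)\hat\rho_Z$. Lemma 1 now gives the result in both cases. ∎

### A.3 Proof of Theorem 2

As in Low (1997), we hide part of a jump in a steep ramp. Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi_h(x)=\psi(x/h)$. For $h\in[\underline h,1]$ and a constant $c_\psi$,

$$\psi_h\in\mathcal F(\beta,c_\psi h^{-\beta}),\qquad \|\psi_h-\mathbf T\|^2\le C_0nh.\tag{3}$$

The total variation distance between $\mathcal N(a,I)$ and $\mathcal N(b,I)$ is at most $\|a-b\|$.

**Lemma 2.** Let $\tau\sim U[-N,N]$ and $\xi\sim U[0,1]$ be independent. Suppose the law of the data given $(\tau,\xi)$ is within $\eta$, in total variation, of a law $Q_t$ that depends only on $t=\tau+\xi\Delta$. Then

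$$\mathbb P[\tau\in C]\le\mathbb E_Q\min\{1,|C|/\Delta\}+\eta+\Delta/N,$$

where $\mathbb E_Q$ draws the data from $Q_{\tau+\xi\Delta}$.

*Proof.* Replacing the true law by $Q_t$ changes probabilities by at most $\eta$. Outside an event of probability at most $\Delta/N$, we have $t\in[-N+\Delta,N]$. Given such a $t$, the variable $\tau$ is uniform on $[t-\Delta,t]$ and independent of the data. ∎

(a) Choose $\theta>0$ with $\theta c_\psi\le1$ and $\eta:=\theta\sqrt{C_0}\le1/4$. Let $\Delta=\theta r_n(\beta,L)$ and $g_j=\xi_j\Delta\psi_{h^*}$, with $\xi_j$ i.i.d. uniform on $[0,1]$. By (3), these curves lie in $\mathcal F(\beta,L)$.

Let $Q_t$ be the law under which $\mathbf Y=t\mathbf T+\varepsilon_0$ and the covariates are unchanged. By (3), Lemma 2 applies with $\xi=\xi_0$. Letting $N\to\infty$ gives $1-\alpha\le\mathsf{Len}(C,L)/\Delta+1/4$.

(b) Choose an integer $M\ge2$, and reduce $\theta$ if necessary, so that

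$$\Big(\frac1{d+1}-\frac1M\Big)(1-\eta)>\alpha.\tag{4}$$

Let $A=n^{1/\{2(2\beta+1)(M-1)\}}$. For $i=1,\dots,M$, set

$$H_i=A^{-2(i-1)},\qquad L_i=(nH_i^{2\beta+1})^{-1/2},\qquad \Delta_i=\theta(nH_i)^{-1/2}=\theta r_n(\beta,L_i).$$

Then $n^{-1/2}=L_1<\dots<L_M=1$ and $\Delta_i=A\Delta_{i-1}$.

Draw independent levels $I_j$ uniformly from $\{1,\dots,M\}$, and let $g_j=\xi_j\Delta_{I_j}\psi_{H_{I_j}}$. These curves are i.i.d., and $g_j\in\mathcal F(\beta,L_{I_j})$. The event $E=\{I_0>\max_{j\ge1}I_j\}$ has probability

$$\frac1M\sum_{i=1}^M\Big(\frac{i-1}M\Big)^d\ge\frac1{d+1}-\frac1M.$$

Condition on levels for which $E$ occurs, with $I_0=i$, and on $g_1,\dots,g_d$. Under $Q_t$, all curves then lie in $\mathcal F(\beta,L_{i-1})$. The expected length is therefore at most $\mathsf{Ratio}_n(C)\Delta_{i-1}/\theta$. Apply Lemma 2 with $\Delta=\Delta_i$, average over $E$, and let $N\to\infty$. This gives

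$$\alpha\ge\mathbb P[E]\Big(1-\eta-\frac{\mathsf{Ratio}_n(C)}{\theta A}\Big).$$

By (4), $\mathsf{Ratio}_n(C)$ is at least a constant multiple of $A$.

(c) List $\{0,1\}^{d+1}$ as $v^1,\dots,v^M$, where $M=2^{d+1}$. Let $0=t_0<t_1<\dots<t_M$ be constants chosen below. Put $\Delta=n^{-\beta/(2\beta+1)}$ and $H_i=t_in^{-1/(2\beta+1)}$. For $j=0,\dots,d$, define

$$\tilde g^i_j=\Delta\sum_{l=i}^{M-1}(v_j^{l+1}-v_j^l)\psi_{H_l},\qquad f_j=\Delta v_j^1\mathbf T+\tilde g_j^1,\qquad g_j^i=f_j-\Delta v_j^i\mathbf T.$$

No score equals zero, so each $g_j^i$ agrees at the scores with a continuous function. Telescoping gives

$$g_j^i-\tilde g_j^i=\Delta\sum_{l<i}(v_j^{l+1}-v_j^l)(\psi_{H_l}-\mathbf T).$$

By (3), there is a constant $C_1$, depending only on $(d,\beta,C_0)$, such that

$$\sum_j\|g_j^i-\tilde g_j^i\|^2\le C_1t_{i-1},\qquad \tilde g_j^i\in\mathcal F(\beta,C_1t_i^{-\beta}).\tag{5}$$

Draw $i$ uniformly, and assign $g_0^i,\dots,g_d^i$ to the variables by a uniform random permutation. The resulting curves are exchangeable. Also draw $\tau\sim U[-N,N]$.

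If the outcome receives index $j$, its mean is $(\tau-\Delta v_j^i)\mathbf T+f_j$. The covariates do not depend on $v_j^i$, which is a fair coin independent of the other coordinates of $v^i$. Condition on the permutation, those other coordinates, and $t=\tau-\Delta v_j^i$. Outside an event of probability at most $\Delta/N$, the effect $\tau$ is equally likely to be $t$ or $t+\Delta$, independently of the data.

An interval shorter than $\Delta$ contains at most one of these two values. Validity therefore forces $\mathbb P[|C_n|\ge\Delta]\ge1-2\alpha-2\Delta/N$. For some $i$, some permutation and some $\tau$, this probability is at least $c_1=(1-2\alpha)/2$.

Now replace $g^i$ by $\tilde g^i$, in the manner of Brown and Low (1996). By (5), the likelihood ratio has second moment at most $e^{C_1t_{i-1}}$. The Cauchy–Schwarz inequality shows that the probability of $|C_n|\ge\Delta$ is still at least $c_1^2e^{-C_1t_{i-1}}$. If $C_1t_1^{-\beta}\le1$, it follows that for large $n$,

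$$\mathsf{Ratio}_n(C_n)\ge\min_{1\le i\le M}\ c_1^2e^{-C_1t_{i-1}}(t_i^\beta/C_1)^{1/(2\beta+1)}.$$

Choosing $t_1,\dots,t_M$ in turn makes the right side as large as we wish. ∎

### A.4 Proof of Theorem 3

If $b$ is Gaussian with $\mathbb Eb^2=\sigma^2>0$, then

$$\mathbb P[|b|\le u\sigma]\le3u.\tag{6}$$

To see this, assume $u\le1/3$. If $\mathbb V[b]\ge\sigma^2/4$, the density is at most $1/\sigma$ everywhere. Otherwise the mean is at distance at least $\sigma/2$ from $[-u\sigma,u\sigma]$, so the density is at most $1/\sigma$ on that interval. In the degenerate case the probability is zero.

Let $\sigma_k^2=\mathbb E(w_k'g_0)^2=\mathbb E(w_k'g_1)^2$, and put $\lambda_k^2=1+\sigma_k^2/s_k^2$ and $\bar\rho=\min_ks_k\lambda_k^2$. As in Lemma 1, $\mathbb E\hat\rho_Z\le2\bar\rho$. Since $s_{\hat k}\le\hat\rho_Z$,

$$\mathbb P[s_{\hat k}>4\bar\rho/\alpha]\le\alpha/2.$$

Let $x_k=w_k'\mathbf U_0/s_k$ and $z_k=w_k'\mathbf Z_1/s_k$. For a constant $c\ge1$, noncoverage with $\hat k=k$ implies $|x_k|>c(1+z_k^2)$. Call the probability of this last event $P_k$. Because $\mathbb Ex_k^2\le\lambda_k^2$, we have $P_k\le\lambda_k^2/c^2$.

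For a second bound, let $y=\lambda_k^{3/5}$. If $\lambda_k^2\ge2$, then $\sigma_k/s_k\ge\lambda_k/\sqrt2$. Chebyshev's inequality and (6) give

$$P_k\le\mathbb P[|x_k|>y^2]+\mathbb P[|w_k'g_1|\le2ys_k]+\mathbb P[|w_k'\varepsilon_1|>ys_k]\le11\lambda_k^{-2/5}.$$

This bound is trivial if $\lambda_k^2<2$.

Take the geometric mean of the two bounds with weights $1/12$ and $11/12$. Using $\lambda_k^2\ge\bar\rho/s_k$,

$$P_k\le11c^{-1/6}\lambda_k^{-1/5}\le11c^{-1/6}(s_k/\bar\rho)^{1/10}.$$

The sum over $\{k:s_k\le4\bar\rho/\alpha\}$ is at most an absolute constant times $c^{-1/6}\alpha^{-1/10}$. Choose $c=c_\alpha$ to make it at most $\alpha/2$. The length bound follows from Lemma 1(a). ∎

### A.5 Proof of Theorem 4

In this proof and the next, drop one covariate if needed so that $d=2m$. Split the covariates at random into a training half and a calibration half, and let $r=\lfloor\alpha(m+1)\rfloor$. A triple $(w,b,\chi)$ *misses* column $j$ if $|w'\mathbf U_j-b|>\chi$. Note that

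$$\text{if }\epsilon m\ge1,\text{ a calibration miss fraction of at most }\alpha-\epsilon\text{ means at most }r-1\text{ misses}.\tag{7}$$

Here take $b=0$ and $\epsilon=d^{-1/3}$. If $5\epsilon\ge\alpha$ or $\epsilon m<1$, report $\mathbb R$.

*Candidates.* Cover $[n^{-1/2},n]$ by a geometric grid of values of $L$ with ratio $1+\epsilon$. For each $\beta\in\mathcal B$ and each grid value, form the optimal linear interval with coverage $1-\alpha+5\epsilon$. For each $\beta$, sort the half-lengths into geometric bins with ratio $1+\epsilon$. In each bin, keep only the interval with the largest $L$. For any $x$, at most $N=O(\epsilon^{-1}\log(1/\epsilon))$ candidates then have half-length in $(\epsilon x,x]$.

For every $(\beta,L)$, some candidate $a^*$ misses each covariate with curve in $\mathcal F(\beta,L)$ with probability at most $\alpha-5\epsilon$, and has half-length

$$\chi_{a^*}\le(1+O(\epsilon))\chi_\alpha(\beta,L).\tag{8}$$

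To verify (8), let $\mathrm{cv}_\alpha(t)$ be the $1-\alpha$ quantile of $|\mathcal N(t,1)|$. An estimator with standard deviation $s$ and maximal bias $B$ needs half-length $s\,\mathrm{cv}_\alpha(B/s)$, and $B$ is proportional to $L$. The function $\mathrm{cv}_\alpha$ is 1-Lipschitz and satisfies $\mathrm{cv}_\alpha(t)\ge t$. Rounding $L$ up therefore costs at most a factor $1+\epsilon$, and so does binning. Finally, $\mathrm{cv}_\alpha(t)-t$ lies between the standard normal quantiles $z_{1-\alpha}$ and $z_{1-\alpha/2}$. The density of $|\mathcal N(t,1)|$ is thus bounded below near the quantile, uniformly in $t\ge0$. Changing the level costs a factor $1+O(\epsilon)$.

*Procedure.* A candidate *passes* if its training miss fraction is at most $\alpha-3\epsilon$. Let $a_1$ be the shortest passing candidate. Let $a_{i+1}$ be the shortest passing candidate with half-length at least $\chi_{a_i}/\epsilon$.

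For each nontraining column $j$, let $S_j$ be the first $i$ such that $a_i$ does not miss it, with $S_j=\infty$ if there is none. Let $\hat\imath$ be the $r$th largest calibration score. Let $C^\dagger$ be the union of the intervals $a_1,\dots,a_{\hat\imath}$ applied to $\mathbf Y$, or $\mathbb R$ if $\hat\imath=\infty$.

*Coverage.* We have $\tau\in C^\dagger$ if and only if $S_0\le\hat\imath$. Apply (2) conditionally on the training half.

*Length.* We use Hoeffding's (1963) inequality. An average of $m$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by more than $\epsilon$ in a given direction with probability at most $e^{-2m\epsilon^2}$. Outside an event of probability $(N+2)e^{-d\epsilon^2}\to0$, the following statements all hold.

- Candidate $a^*$ misses at most a fraction $\alpha-4\epsilon$ of all covariates.
- Its training miss fraction is at most $\alpha-3\epsilon$, so it passes.
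- For each candidate with half-length in $(\epsilon\chi_{a^*},\chi_{a^*}]$, the calibration miss fraction exceeds the training miss fraction by at most $2\epsilon$.

Since $a^*$ passes, some listed $a_i$ has half-length in $(\epsilon\chi_{a^*},\chi_{a^*}]$. Its calibration miss fraction is at most $\alpha-\epsilon$, so $\hat\imath\le i$ by (7). Summing a geometric series gives $|C^\dagger|\le2\chi_{a^*}/(1-\epsilon)$. Now apply (8). ∎

### A.6 Proof of Theorem 5

(a) Choose $J$ with $J/d\to0$ and $nJ^{-2\beta}\to0$. Choose $\epsilon\to0$ with $\sqrt{J/d}+\sqrt nJ^{-\beta}=o(\epsilon)$, and set $\alpha_n=\alpha-5\epsilon$. Let $\mathcal S\subset\mathbb R^n$ be the piecewise polynomials of degree at most $p$ on $2J$ equal subintervals of $[-1,1]$. Let $P$ be the orthogonal projection onto $\mathcal S$. Note that $\mathbf T\in\mathcal S$.

Consider the triples with $w\in\mathcal S$, $w'\mathbf T=1$ and training miss fraction at most $\alpha-3\epsilon$. Let $(\hat w,\hat b,\hat\chi)$ minimize $\chi$ among them. The minimum exists because it is the best of finitely many linear programs. Report $[\hat w'\mathbf Y-\hat b\pm R]$, where $R$ is the $r$th largest calibration value of $|\hat w'\mathbf Z_j-\hat b|$. As before, report $\mathbb R$ if $5\epsilon\ge\alpha$ or $\epsilon m<1$. Coverage follows from (2).

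Let $(w,b,\chi)$ be any triple with $w'\mathbf T=1$ and miss probability at most $\alpha_n$. Taylor's theorem gives $\mathbb E\|g_0-Pg_0\|\le\sqrt nJ^{-\beta}\le\epsilon$ for large $n$. So the law of $\mathbf U_0$ is within $\epsilon$, in total variation, of that of $Pg_0+\varepsilon_0$. Moreover,

$$w'(Pg_0+\varepsilon_0)=(Pw)'\mathbf U_0+w'(I-P)\varepsilon_0,$$

and the two terms on the right are independent. Conditioning on the second term yields a $\tilde b$ such that $(Pw,\tilde b,\chi)$ has miss probability at most $\alpha-4\epsilon$. Also $(Pw)'\mathbf T=1$.

The sets $\{v:|w'v-b|\le\chi\}$ with $w\in\mathcal S$ have VC dimension $O(J)$. For a class of VC dimension $V$, the expected maximal difference between probabilities and frequencies in $m$ i.i.d. draws is $O(\sqrt{V/m})$, uniformly over distributions (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). With probability tending to one, all miss fractions in both halves are therefore within $\epsilon$ of their means.

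On that event $(Pw,\tilde b,\chi)$ is feasible, so $\hat\chi\le\chi^*_{\alpha_n}(\Pi)$. The selected triple has calibration miss fraction at most $\alpha-\epsilon$, so $R\le\hat\chi$ by (7).

(b) Let $h=n^{-1/(2\beta+1)}$ and $\Delta=h^\beta/\log n$. Let $F=\lfloor c(n/\lambda)^{1/(2\beta)}\rfloor$ for a small constant $c$. Here $\lambda\to\infty$ slowly enough that $d\lambda^2/F\to0$.

Place rescaled copies $\phi_1,\dots,\phi_F$ of a smooth bump on $F$ equal subintervals of $[-1,0]$, normalized so that $\|\phi_l\|^2=\lambda/F$. Since $\beta>1/2$, Assumption D(b) applies at this scale, and the heights are $O(\sqrt{\lambda/n})$. For $u\in\{\pm1\}^F$, let $\phi_u=\sum_lu_l\phi_l$. Let $\Pi_u$ be the law of

$$\xi(\Delta\psi_h+\phi_u),\qquad\xi\sim U[0,1].$$

For small $c$ and large $n$, these curves lie in $\mathcal F(\beta,1)$.

*The benchmark is short.* Let $\bar w$ average the observations with scores in $[1/2,1]$, and let $w=\bar w-\Delta\phi_u/\lambda$. Then $w'\mathbf T=1$, and $w'g_0=0$ under $\Pi_u$. Also $\|w\|^2=O(1/n)+\Delta^2/\lambda=o(\Delta^2)$. Hence $\max_u\chi^*_{\alpha/2}(\Pi_u)=o(\Delta)$.

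*Valid sets are long.* Draw $u$ uniformly, and condition on $\xi_0,\dots,\xi_d$. We compare the law of the data with the law in which $\xi_0\phi_u$ is deleted from the outcome.

Let $a^2=(\lambda/F)\sum_{j\ge1}\xi_j^2$ and $\zeta=\xi_0^2\lambda/F$. Both are at most one for large $n$. Given the covariates, the $u_l$ are independent with means $m_l=\tanh(aG_l)$, where $G_l\mid u_l\sim\mathcal N(u_la,1)$. The $m_l$ are independent, and $\mathbb Em_l^2\le a^2(1+a^2)\le2a^2$. The likelihood ratio of the two laws therefore has second moment

$$\prod_{l=1}^F\big(\cosh\zeta+\mathbb E[m_l^2]\sinh\zeta\big)\le(1+\zeta^2+4a^2\zeta)^F\le e^{5d\lambda^2/F}\to1.$$

So the deletion changes the law by $o(1)$ in total variation. By (3), replacing $\xi_0\Delta\psi_h$ with $\xi_0\Delta\mathbf T$ also changes it by $o(1)$.

After both changes, the law depends on $(\tau,\xi_0)$ only through $\tau+\xi_0\Delta$. Apply Lemma 2 with $N=1$, and then return to the true law at a further cost of $o(1)$. This gives

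$$1-\alpha\le\mathbb E\min\{1,|C_n|/\Delta\}+o(1),$$

where the expectation also averages over $u$ and $\tau$. For any $\delta_n\to0$, some pair $(u,\tau)$ therefore has $\mathbb P[|C_n|>\delta_n\Delta]\ge1-\alpha-o(1)$. Choose $\delta_n$ to decrease slowly enough that $K_n=\delta_n\Delta/\max_u\chi^*_{\alpha/2}(\Pi_u)\to\infty$. ∎

## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010), "Synthetic Control Methods for Comparative Case Studies," *Journal of the American Statistical Association*, 105, 493–505.

Armstrong, T. B., and Kolesár, M. (2018), "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Armstrong, T. B., Kolesár, M., and Plagborg-Møller, M. (2022), "Robust Empirical Bayes Confidence Intervals," *Econometrica*, 90, 2567–2602.

Bertanha, M., and Moreira, M. J. (2020), "Impossible Inference in Econometrics: Theory and Applications," *Journal of Econometrics*, 218, 247–270.

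Brown, L. D., and Low, M. G. (1996), "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *Annals of Statistics*, 24, 2524–2535.

Calonico, S., Cattaneo, M. D., Farrell, M. H., and Titiunik, R. (2019), "Regression Discontinuity Designs Using Covariates," *Review of Economics and Statistics*, 101, 442–451.

Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014), "Robust Nonparametric Confidence Intervals for Regression-Discontinuity Designs," *Econometrica*, 82, 2295–2326.

Cattaneo, M. D., Frandsen, B., and Titiunik, R. (2015), "Randomization Inference in the Regression Discontinuity Design," *Journal of Causal Inference*, 3, 1–24.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Ganong, P., and Jäger, S. (2018), "A Permutation Test for the Regression Kink Design," *Journal of the American Statistical Association*, 113, 494–504.

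Ghosh, A., Imbens, G., and Wager, S. (2025), "PLRD: Partially Linear Regression Discontinuity Inference," arXiv:2503.09907.

Giné, E., and Nickl, R. (2010), "Confidence Bands in Density Estimation," *Annals of Statistics*, 38, 1122–1170.

Gupta, C., Kuchibhotla, A. K., and Ramdas, A. (2022), "Nested Conformal Prediction and Quantile Out-of-Bag Ensemble Methods," *Pattern Recognition*, 127.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Imbens, G., and Wager, S. (2019), "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

Jeong, Y., and Rothenhäusler, D. (2022), "Calibrated Inference: Statistical Inference That Accounts for Both Sampling Uncertainty and Distributional Uncertainty," arXiv:2202.11886.

Kamat, V. (2018), "On Nonparametric Inference in the Regression Discontinuity Design," *Econometric Theory*, 34, 694–703.

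Kettlewell, N., and Siminski, P. (2022), "Optimal Model Selection in RDD and Related Settings Using Placebo Zones," arXiv:2212.04043.

Kwon, K., and Kwon, S. (2020), "Inference in Regression Discontinuity Designs under Monotonicity," arXiv:2011.14216.

Lepski, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Low, M. G. (1997), "On Nonparametric Confidence Intervals," *Annals of Statistics*, 25, 2547–2554.

Ma, J., Sasaki, Y., and Yu, Z. (2026), "Generic Covariate Adjustment for Regression Discontinuity Designs," arXiv:2609.29249.

Noack, C., Olma, T., and Rothe, C. (2026), "Flexible Covariate Adjustments in Regression Discontinuity Designs," arXiv:2107.07942.

Rambachan, A., and Roth, J. (2023), "A More Credible Approach to Parallel Trends," *Review of Economic Studies*, 90, 2555–2591.

Schuemie, M. J., Ryan, P. B., DuMouchel, W., Suchard, M. A., and Madigan, D. (2014), "Interpreting Observational Studies: Why Empirical Calibration Is Needed to Correct p-Values," *Statistics in Medicine*, 33, 209–218.

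van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Vovk, V., Gammerman, A., and Shafer, G. (2005), *Algorithmic Learning in a Random World*, Springer.

Yang, Y., and Kuchibhotla, A. K. (2025), "Selection and Aggregation of Conformal Prediction Sets," *Journal of the American Statistical Association*, 120.
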